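# Adaptive scanning on a cube: quasianalyticity is the exact smoothness threshold in dimension three and above

Claude

*Autonomous unpublished manuscript*

**Summary**

Richardson, Bottolo and Rosenthal (2011) state conditions for the ergodicity of adaptive scanning algorithms on compact spaces. The only regularity they require of the target is a continuous density. We determine how much smoothness is needed when that density may vanish. Consider the cube $[0,1]^d$, $d\ge3$, with Gibbs updates or with Metropolis–Hastings updates whose proposal densities are continuous and positive. We prove that their conditions imply ergodicity for all densities in a regular Denjoy–Carleman class if and only if the class is quasianalytic. For these updates the statement is therefore true for real-analytic densities with arbitrary zeros, and false for infinitely differentiable ones. In every regular non-quasianalytic class we construct two counterexamples, one with Gibbs updates and one with uniform Metropolis proposals. Both adapt only the selection probabilities, which are averages over slowly growing overlapping batches and stay bounded away from zero.

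*Keywords and Phrases:* Adaptive MCMC scanning, Denjoy–Carleman classes, Gibbs sampler, Metropolis-within-Gibbs, uniform ergodicity.

## 1. INTRODUCTION

An adaptive scan uses the output of a sampler to decide which coordinates to update most often. Richardson, Bottolo and Rosenthal (2011), RBR hereafter, developed such a scheme for large systems of sparse regressions. Their Theorem 1 justifies it under eight conditions, (C0)–(C7), recalled in Section 3.2. The appeal of that theorem is that it asks for no convergence rate. Each fixed scan need only converge pointwise, and compactness and continuity are meant to supply the uniformity.

The conditions allow the target density to vanish, as Bayesian densities often do on the boundary of a parameter space. Full conditionals and acceptance ratios are quotients of values of the density, so they can behave badly near its zeros. We ask which smoothness assumptions rule this out.

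For $d\ge3$ and the updates described in the Summary, the answer on the Denjoy–Carleman scale is exact. For example, suppose that the derivatives of order $k$ of the density are bounded, near the cube, by
$$A^{k+1}\,k!\prod_{j=1}^k\log^{\beta}(j+e).$$
If $0\le\beta\le1$, then (C0)–(C7) imply ergodicity and a strong law of large numbers for bounded functions. For each $\beta>1$ there are such densities for which (C0)–(C7) hold, while ergodicity and the weak law both fail. In particular, the RBR theorem is false as stated.

Section 2 reviews earlier work and Section 3 defines the targets and algorithms. Section 4 proves the positive result, and Section 5 constructs the counterexamples.

## 2. ERGODICITY OF ADAPTIVE SCANS

### 2.1. *Sufficient conditions*

Roberts and Rosenthal (2007) proved that simultaneous uniform ergodicity and diminishing adaptation imply ergodicity. Łatuszyński, Roberts and Rosenthal (2013) showed that, for random scans with selection probabilities bounded below, the first property follows from uniform ergodicity of one fixed scan. Craiu *et al.* (2015) and Chotard (2026) treat unbounded spaces under stability assumptions and regularity assumptions on the transition kernels.

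RBR aim to deduce uniformity from continuity of the target. Their proof couples two runs from nearby points so that they make the same proposals and the same acceptance decisions. This step fails near zeros of the density. We replace it by a Bernstein inequality that is uniform over all full conditionals. Inequalities of this type for analytic and algebraic families go back to Fefferman and Narasimhan (1996) and Roytwarf and Yomdin (1997). We derive the version we need from Rolin, Speissegger and Wilkie (2003).

### 2.2. *Counterexamples*

The closest earlier example is the staircase of Łatuszyński *et al.* (2013, Example 3.1). There, adaptation of the selection probabilities drives a Gibbs sampler to infinity on a countable set. We borrow their idea of favouring the coordinate that moves the chain forward. Sequences of ever deeper traps appear in Craiu *et al.* (2015, Section 4). Bélisle (1998) and Roberts and Rosenthal (1998) showed that non-adaptive Gibbs samplers can converge slowly on bounded sets with irregular boundaries.

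The difficulty here is smoothness. Close to quasianalyticity, a bump with short support must have extremely small height. If a staircase is built from disjoint bumps, the masses fall too quickly for bounded changes in the selection probabilities to compensate. Our examples use overlapping components and control the leakage between them.

## 3. TARGETS AND ALGORITHMS

### 3.1. *Smoothness classes*

Let $\mathcal X=[0,1]^d$. We write $\pi$ both for the target and for its density. For a sequence $M=(M_k)_{k\ge0}$ with $M_0=1$, put $\mu_k=M_k/M_{k-1}$. Call $M$ *regular* if $\mu_k/k$ is non-decreasing and at least 1.

The class $C^M$ consists of the restrictions to $\mathcal X$ of smooth functions that satisfy $|\partial^\alpha f|\le A^{|\alpha|+1}M_{|\alpha|}$ on a neighbourhood of $\mathcal X$, for some $A$ and all $\alpha$. It is *quasianalytic* if no non-zero member vanishes to infinite order at a point. By the Denjoy–Carleman theorem, this happens exactly when
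$$\sum_k 1/\mu_k=\infty. \tag{1}$$
The analytic class $M_k=k!$ satisfies (1). The Gevrey classes $M_k=k!^s$, $s>1$, do not.

For functions on Euclidean space put $\|g\|_M=\sup_\alpha\|\partial^\alpha g\|_\infty/M_{|\alpha|}$. Since $M_jM_k\le M_{j+k}$, a product of three functions of norm at most 1 has derivatives bounded by $3^{|\alpha|}M_{|\alpha|}$.

We use the classical construction of cutoffs (Hörmander, 1983, Section 1.3). Let $W$ be a sum of independent uniform variables on $[-w_k,w_k]$, with $\sum w_k<\infty$. Convolution with a uniform density turns a derivative into a difference quotient. Hence, for any interval $I$,
$$\Big|\frac{d^k}{dx^k}\mathbf P(x+W\in I)\Big|\le\frac1{w_1\cdots w_k}. \tag{2}$$
If (1) fails, we may take $w_k=1/\mu_k$ for large $k$ and make $\sum w_k$ as small as we like. This gives $[0,1]$-valued functions of finite norm that equal 1 on a given compact interval and vanish outside a given neighbourhood of it. Summing these with small coefficients gives non-negative functions of finite norm that are positive exactly on a given open subset of $\mathbb R$.

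### 3.2. *The conditions*

Let $U_n\in\mathcal X$ be the state and $V_n\in\mathcal Y$ the tuning parameter. Given the past, $U_{n+1}$ has law $P_{V_n}(U_n,\cdot)$. In brief, RBR assume the following.

- (C0) $P_v^n(u,\cdot)\to\pi$ in total variation for all $u$ and $v$.
- (C1) $\mathcal X$ and $\mathcal Y$ are compact.
- (C2) $P_v$ picks a sequence $s$ of coordinates from a finite list, with probability $p_v(s)$, and updates them in turn by Gibbs or Metropolis–Hastings steps.
- (C3) $p_v(s)$ is continuous in $v$.
- (C4) The proposal densities are continuous in $v$.
- (C5) The density $\pi$ is continuous.
- (C6) $V_{n+1}$ is a continuous function of $U_0,\dots,U_n,V_0,\dots,V_n$.
- (C7) The components of $V_{n+1}-V_n$ are bounded in absolute value by a deterministic sequence $b_n\searrow0$.

The algorithm is *ergodic* if the law of $U_n$ tends to $\pi$ in total variation from every $(U_0,V_0)$. As usual, a Metropolis–Hastings step accepts any proposal in $\mathcal X$ when $\pi(u)=0$. A Gibbs step draws uniformly on a line where $\pi$ vanishes identically.

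We call the updates *standard* if each coordinate has either a Gibbs update, or a Metropolis–Hastings update whose proposal density $q_v(u;y)$ is jointly continuous and positive on $\mathcal Y\times\mathcal X\times[0,1]$. Proposals outside the cube are rejected. Gaussian random walks with variances in a compact subset of $(0,\infty)$ are standard.

### 3.3. *Scanning by batch averages*

Our counterexamples use a rule of the form of equation (10) of RBR, with their limiting floor $\varepsilon=10^{-3}$. Let $h$ be a continuous map from $\mathcal X$ to the probability simplex in $\mathbb R^d$. Let the batch lengths satisfy $m_1=1$, $m_{n+1}-m_n\in\{0,1\}$ and $m_n\to\infty$. At each iteration one coordinate is updated. For $n\ge1$, coordinate $i$ is selected with probability
$$V_{n,i}=\frac1{1-\varepsilon+d\varepsilon}\Big(\frac{1-\varepsilon}{m_n}\sum_{t=n-m_n}^{n-1}h_i(U_t)+\varepsilon\Big). \tag{3}$$
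Here $\mathcal Y$ is the set of probability vectors with entries at least $\varepsilon/(1-\varepsilon+d\varepsilon)$, and $V_0\in\mathcal Y$ is arbitrary. If $\pi$ is continuous and the coordinate updates are fixed, then (C1)–(C7) hold with $b_n=1/m_n$. Only (C0) needs checking.

## 4. THEORETICAL JUSTIFICATION

We use three results from the literature.

**(F1)** If $M$ is regular and quasianalytic, the expansion of the real field by the $C^M$ functions on compact boxes is o-minimal and polynomially bounded (Rolin *et al.*, 2003). In particular, let $\Theta:(0,1)\to(0,\infty)$ be defined by a first-order formula involving such functions. Then $\Theta(\rho)>\rho^N$ for some $N$ and all small $\rho$.

**(F2)** Suppose that the kernels are $\pi$-invariant and that $\sup_{u,v}\|P_v^n(u,\cdot)-\pi\|$ decays geometrically. Suppose also that $\sup_u\|P_{V_{n+1}}(u,\cdot)-P_{V_n}(u,\cdot)\|$ is bounded by a deterministic null sequence. Then the algorithm is ergodic (Roberts and Rosenthal, 2007), and the strong law holds for bounded functions (Laitinen and Vihola, 2024, Theorem 9).

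**(F3)** A $\pi$-invariant, $\pi$-irreducible, aperiodic kernel $P$ converges to $\pi$ in total variation from $\pi$-almost every point (Tierney, 1994, Theorem 1). It therefore converges from any $u$ for which the $\pi$-singular part of $P^n(u,\cdot)$ tends to zero.

**Lemma 1.** *Let $M$ be regular and quasianalytic, and let $\pi\in C^M$ be a density. Then $\pi>0$ almost everywhere, and there is $C$ such that*
$$\sup_L\pi\le C\int_L\pi \tag{4}$$
*for every axis-parallel unit segment $L$ in $\mathcal X$.*

*Proof.* A non-zero quasianalytic function of one variable has finitely many zeros in $[0,1]$. The first claim follows by Fubini's theorem and induction on $d$.

For (4), fix a direction and write $f_x(y)=\pi(x,y)$, with $x\in[0,1]^{d-1}$ and $y\in[0,1]$. It suffices to prove $\|f_x'\|_\infty\le C\|f_x\|_\infty$ for some $C\ge1$ and all $x$. Indeed, $f_x$ is then at least half its maximum on an interval of length $1/(2C)$.

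Suppose no such $C$ exists. By compactness there is $x_0$ for which
$$A_\rho=\{x:\ |x-x_0|\le\rho,\ \|f_x\|_\infty<\rho\|f_x'\|_\infty\}$$
is non-empty for every $\rho>0$. The function $\Theta(\rho)=\sup_{x\in A_\rho}\|f_x\|_\infty$ is positive and first-order definable from $\pi$. By (F1), for each small $\rho$ some $x\in A_\rho$ has $\|f_x\|_\infty>\rho^N$.

Taylor's formula in $x$ gives $f_x=g+R$, where $g$ lies in the span of the functions $\partial_x^\alpha\pi(x_0,\cdot)$, $|\alpha|\le N$, and
$$\|R\|_\infty+\|R'\|_\infty\le C_1\rho^{N+1}\le C_1\rho\|f_x\|_\infty.$$
Differentiation is bounded on this fixed finite-dimensional span. Thus $\|f_x'\|_\infty\le C_2\|f_x\|_\infty$, with $C_2$ independent of $\rho$. For small $\rho$ this contradicts $x\in A_\rho$. □

**Theorem 1.** *Let $d\ge1$, let $M$ be regular and quasianalytic, and let $\pi\in C^M$. Every algorithm with standard updates that satisfies (C0)–(C7) is ergodic and obeys the strong law for bounded functions. Moreover, $\sup_{u,v}\|P_v^n(u,\cdot)-\pi\|$ decays geometrically.*

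*Proof.* By (4), all Gibbs updates have conditional densities at most $C$. The proposal densities are at least some $c>0$. When $\pi(u)>0$, the density of an accepted move from $u$ to $u'$ along $L$ is therefore at least
$$c\min\Big\{1,\frac{\pi(u')}{\pi(u)}\Big\}\ge c\,\frac{\pi(u')}{\sup_L\pi}\ge\frac cC\,\frac{\pi(u')}{\int_L\pi}.$$
When $\pi(u)=0$ it is at least $c$. So every standard update dominates a fixed multiple of the corresponding Gibbs update.

By (C0), $\sum_{s\ni i}p_v(s)>0$ for all $i$ and $v$. By (C1) and (C3), these sums are bounded below. Hence $P_v^d\ge c'G$, with $c'>0$ independent of $v$. Here $G$ is a product of Gibbs updates that involves every coordinate, and it belongs to a finite list.

Conditioning successively at the last update of each coordinate shows that $G(u,\cdot)$ has a density $g(u,\cdot)\le C^d$, for every $u$. Also $g>0$ almost everywhere on $\mathcal X^2$. To see this, take $u$ uniform. The joint density of $u$ and all the drawn values is a product of conditional densities, which is positive almost everywhere because $\pi$ is.

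Choose $\delta>0$ so that $\{g<\delta\}$ has Lebesgue measure at most $1/(4C^d)$. The set
$$A=\big\{u'':\ \mathrm{Leb}\{u':g(u',u'')<\delta\}\le1/(2C^d)\big\}$$
has measure at least $1/2$. For every $u$ and every $u''\in A$, we have $\int g(u,u')g(u',u'')\,du'\ge\delta/2$. Thus $P_v^{2d}$ satisfies a Doeblin minorisation with a constant independent of $v$. This proves the geometric bound.

Finally, $q_{v'}/q_v\to1$ uniformly as $|v-v'|\to0$, so the densities of accepted moves change by a factor tending uniformly to 1. Together with (C3) and (C7), this gives the remaining hypothesis of (F2). □

The proof uses smoothness only through Lemma 1. It therefore also covers the familiar case of a continuous, strictly positive density.

## 5. COUNTEREXAMPLES

Throughout this section, $d\ge3$ and $M$ is regular with $\sum1/\mu_k<\infty$. Notation introduced in a subsection is local to it.

### 5.1. *Gibbs updates*

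**Theorem 2.** *There are a density $\pi\in C^M$, positive wherever $u_1u_2>0$, a continuous statistic $h$ and batch lengths $m_n$ with the following property. The scan (3) with Gibbs updates satisfies (C0)–(C7), but along a deterministic sequence $n_r\to\infty$ and from every starting point,*
$$\|\mathcal L(U_{n_r})-\pi\|\to1,\qquad \frac1{n_r}\sum_{n=1}^{n_r}U_{n,1}\to0\quad\text{in probability}.$$

We place thin diagonal ridges near a corner. The adaptation holds the sampler on a ridge of width $1/T$ for a time exponential in $T$. The first lemma shows that smoothness forces the height of the ridge down by a factor of only $e^{-o(T)}$. The sampler can thus find the ridge much sooner than it can leave it.

**Lemma 2.** *There is an even probability density $\Phi$ with $ce^{-|t|}\le\Phi(t)\le Ce^{-|t|}$ such that $\|\Phi(T\,\cdot)\|_M\le e^{o(T)}$ along some sequence $T\to\infty$.*

*Proof.* Let $F(t)=\int e^{it\xi-\cosh\xi}\,d\xi$, which is real and even. Moving the contour to $\operatorname{Im}\xi=\pm1$ gives $|F(t)|\le Ce^{-|t|}$. With $L=\log(k+3)$,
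$$|\xi|\le L+e^{|\xi|-L}\le4L\exp\Big(\frac{\cosh\xi}{2(k+3)}\Big),$$
so $\|F^{(k)}\|_\infty\le C(4L)^k$. Let $\Phi$ be proportional to the convolution of $F^2$ with $e^{-|\cdot|}$. It has the stated two-sided bounds, and $\|\Phi^{(k)}\|_\infty\le C(8\log(k+3))^k$.

Put $\omega(t)=\sum_k\log^+(t/\mu_k)$, so that $t^k/M_k\le e^{\omega(t)}$. We have $\int_0^\infty\omega(t)t^{-2}dt=\sum1/\mu_k<\infty$. Hence $\omega(t)=o(t/\log t)$ along a sequence. For such $t$, take $T=t/(24\log t)$.

If $k\le t^2$, then $8T\log(k+3)\le t$. If $k>t^2$ and $t$ is large, then $8T\log(k+3)\le k/e\le M_k^{1/k}$. Therefore $\|\Phi(T\,\cdot)\|_M\le Ce^{\omega(t)}=e^{o(T)}$. □

Next consider an infinite ridge. Fix $\delta\in(0,1]$ and $m\ge1$, and let $\xi_1,\xi_2,\dots$ be independent with density $\Phi$. A *free process* $(X_n,Y_n)$ in $\mathbb R^2$ moves as follows. With probability $(1-v_n)/d$ it replaces $X_n$ by $Y_n+\xi_{n+1}$. With probability $(1+v_n)/d$ it replaces $Y_n$ by $X_n-\xi_{n+1}$. Otherwise it stays put. Writing $D_n=X_n-Y_n$, we require
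$$v_n=\frac\delta m\sum_{i=1}^m\tanh D_{n-i}\qquad(n\ge m).$$
For $n<m$, the $v_n$ are arbitrary adapted variables in $[-1,1]$.

**Lemma 3.** *Let $W_n=\min(X_n,Y_n)$. There are $c\in(0,1]$ and $C$, depending only on $d,\delta,m$, such that every free process satisfies*
$$\mathbf P\big(W_n\le W_0-z\text{ for some }n\big)\le Ce^{-cz},\qquad z\ge0.$$

*Proof.* The gap $D_n$ is kept with probability $\vartheta=1-2/d>0$ and is otherwise redrawn from $\Phi$. Let $D_n'$ equal 0 before the first redraw and $D_n$ from then on. Let $e_n$ be $-1$, $1$ or $0$ according as step $n$ replaces $X$, $Y$ or neither.

At step $n+1$, the sum $X+Y$ changes by $e_{n+1}(D_n-D_{n+1})$. Also $2W=X+Y-|D|$. The initial gap enters the changes of the sum at most once, so
$$2(W_L-W_0)\ge\Gamma:=\sum_{n<L}e_{n+1}(D_n'-D_{n+1}')-|D_L'|.$$
We have $|\Gamma|\le2\sum_{n\le L}|\xi_n|$ and
$$\mathbf E\Gamma=\frac2d\sum_{n<L}\mathbf E(v_nD_n')-\mathbf E|D_L'|.$$
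The conditional mean of $D_n'$ given the history at time $n-i$ is $\vartheta^iD'_{n-i}$. For $n\ge\max(m,2)$ it follows that
$$\mathbf E(v_nD_n')=\frac\delta m\sum_{i=1}^m\vartheta^i\,\mathbf E(D'_{n-i}\tanh D'_{n-i})\ge\frac\delta m\,\vartheta(1-\vartheta)\,\mathbf E(\xi_1\tanh\xi_1)>0.$$
The other terms are bounded in absolute value by $\mathbf E|\xi_1|$. So a fixed $L$ gives $\mathbf E\Gamma\ge1$. Since $\xi_1$ has exponential tails, a fixed small $\lambda>0$ then gives $\mathbf Ee^{-\lambda\Gamma}\le1-\lambda/2$.

This bound holds conditionally for each successive block of $L$ steps. Within a block, use $W_{n+1}\ge W_n-|\xi_{n+1}|$. We obtain $\sum_n\mathbf Ee^{-2\lambda(W_n-W_0)}\le C$. Markov's inequality and a union bound finish the proof. □

*Proof of Theorem 2.* Write $(x,y)=(u_1,u_2)$. For $r\ge1$ put $\ell_r=16^{-r}$ and $J_r=[4\ell_r,11\ell_r]$. Choose three functions:

- $\chi_r$, of finite norm, with values in $[0,1]$, equal to 1 on $[3\ell_r,12\ell_r]$ and supported in $[2\ell_r,13\ell_r]$;
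- $\beta_r\ge0$, of finite norm, positive exactly on $(\ell_r,17\ell_r)\setminus J_r$;
- $g_r$, continuous, with values in $[-1,1]$, supported in $[2\ell_r,13\ell_r]$, and equal to $1$ on $[4\ell_r,7\ell_r]$ and to $-1$ on $[8\ell_r,11\ell_r]$.

Let $\kappa=(1-\varepsilon)/(1-\varepsilon+d\varepsilon)$. Let $c_r$ be the exponent in Lemma 3 for $\delta=\kappa2^{-r}$ and $m=r$, and put $\eta_r=c_r\ell_r/10$. With $a_r,T_r>0$ still to be chosen, define
$$B=\sum_ra_r(\beta_r+e^{-T_r}\chi_r),$$
$$f(x,y)=B(x)B(y)+\sum_re^{-\eta_rT_r}\chi_r(x)\chi_r(y)\,\Phi(T_r(x-y)),$$
$$H(x,y)=\sum_r2^{-r}g_r(x)\tanh(T_r(x-y)).$$
Take $\pi\propto f$ and $h=d^{-1}(1-H,1+H,1,\dots,1)$. The first two coordinates are then selected with probabilities $(1\mp\kappa\bar H_n)/d$, where $\bar H_n$ is the batch average of $H$. Put $n_0=0$ and $n_r=\lceil e^{8\eta_rT_r}\rceil$, and let $m_n=r$ for $n_{r-1}<n\le n_r$.

We choose the parameters in the order $a_1,T_1,a_2,T_2,\dots$. Take $a_r$ so small that $a_r(\|\beta_r\|_M+\|\chi_r\|_M)\le2^{-r}$ and, for $r\ge2$,
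$$a_r\int(\beta_r+\chi_r)\le\frac{2^{-r}}{n_{r-1}}\,a_1\int_0^1\beta_1. \tag{5}$$
By Lemma 2, there are arbitrarily large $T_r$ with
$$e^{-\eta_rT_r}\|\chi_r\|_M^2\,\|\Phi(T_r\,\cdot)\|_M\le2^{-r}.$$
Any such choices give $f\in C^M$, $B\le1$ and $f\le2$. They also give $f>0$ on $(0,1]^2$.

Condition (C0) follows from (F3). Updating all coordinates in order gives a density that is positive almost everywhere, from any start. The law is absolutely continuous once every coordinate has been updated.

We now show how large $T_r$ must be. Drop the subscript $r$ from $\ell,\eta,T,J$, and put
$$E=\{(x,y)\in[4\ell+\eta,11\ell-\eta]^2:\ |x-y|\le\eta\}.$$
The constants $c',C$ below do not depend on $T$ or on later choices.

*Staying on the ridge.* Suppose that the sampler is in $E$ at a stopping time after $n_{r-1}$. For $x\in J$, the conditional density of $y$ is proportional to
$$\chi_r(y)\Phi(T(x-y))+a_re^{-(1-\eta)T}B(y).$$
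This law is within $Ce^{-\ell T}$ of the law of $x-\xi_1/T$ in total variation. The same holds with $x$ and $y$ exchanged. Up to an error probability $Cn_re^{-\ell T}$, we may therefore use these ideal draws until time $n_r$ or the exit from $J^2$, and assume that all gaps are at most $\ell$.

During any stay in $[4\ell,7\ell]^2$, the ideal process multiplied by $T$ is a free process. Suppose it exits $J^2$ with $\min(x,y)<4\ell$. If the minimum has not exceeded $6\ell$ since the start, this free process has dropped by at least $\eta T$. Otherwise, consider the step after the last time that the minimum exceeded $6\ell$. The minimum is then at least $5\ell$, and the process stays in $[4\ell,7\ell]^2$ until it exits. So a free process started at one of at most $n_r$ times has dropped by at least $\ell T$.

Reflection through the centre of $J^2$ handles the other end. By Lemma 3, the probability of leaving $J^2$ by time $n_r$ is at most
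$$Ce^{-c_r\eta T}+Cn_re^{-c_r\ell T}. \tag{6}$$
This tends to zero as $T\to\infty$, because $8\eta<c_r\ell$.

*Finding the ridge.* From any state with $x>\ell$, the sampler reaches $E$ within four steps with probability at least $c'e^{-7\eta T}$. To prove this, recall that selection probabilities are bounded below and that conditional densities are at least $f/2$.

Suppose first that $\operatorname{dist}(x,J)>\eta$. Either $x$ lies in no $[2\ell_s,13\ell_s]$, in which case the conditional density of $y$ is proportional to $B$, or else $B(x)\ge c'$. In both cases $y$ moves into $[14/16,15/16]$ with probability at least $c'$. Then $x$ moves into $[4\ell-\eta,4\ell-\eta/2]$ with probability at least $c'$.

Now suppose that $\operatorname{dist}(x,J)\le\eta$. With probability at least $c'e^{-5\eta T}$, $y$ moves to a point of $[4\ell+2\eta,11\ell-2\eta]$ within $4\eta$ of $x$. With probability at least $c'e^{-2\eta T}$, $x$ then moves to within $\eta$ of $y$. This proves the claim.

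Choose $T_r$ so large that $n_r/r>n_{r-1}+1$, and that both (6) and
$$(1-c'e^{-7\eta T})^{\lfloor(n_r/r-n_{r-1}-1)/4\rfloor}$$
are at most $1/r$.

*Conclusion.* If both coordinates exceed $\ell_r$, an update lands in $[0,\ell_r]$ with probability at most $\int_0^{\ell_r}B\big/\int_0^1B$. By (5), this is at most $2^{-r}/n_r$. From any start, both coordinates are positive at some almost surely finite stopping time. So, with probability tending to 1, both exceed $\ell_r$ throughout $[n_{r-1},n_r]$.

Combining these estimates, with probability tending to 1 we have $(U_{n,1},U_{n,2})\in J_r^2$ for all $n_r/r\le n\le n_r$. Since $J_r$ shrinks to the origin, both assertions follow. □

### 5.2. *Metropolis updates*

In Theorem 2, the Gibbs draws are discontinuous in the state at the boundary, and the batches grow very slowly. The next example has a constant proposal density and allows $b_n=O(n^{-1/6})$.

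**Theorem 3.** *For each $\delta>0$ there are a density $\pi\in C^M$, a continuous statistic $h$ and a box of positive $\pi$-measure with the following property. For all batch lengths as in Section 3.3 with $m_n\le\lceil n^{1/6}\rceil$, the scan (3) with Metropolis updates and uniform proposals on $[0,1]$ satisfies (C0)–(C7). From every point of the box,*
$$\mathbf P\big(U_{n,1}(1-U_{n,1})\to0\big)\ge1-\delta.$$

*Proof.* We build an infinite staircase that cycles around six vertices of the three-dimensional cube. Its levels are indexed by $j\ge N$, and $N$ will be taken large.

*Step 1: preliminaries.* Put $\nu_k=\min_{j\le k}\mu_j(k/j)^2$. Then $\nu_k/k$ is non-decreasing, $\nu_k/k^2$ is non-increasing, and $\nu_k^k\le e^{2k}M_k$. Also $1/\nu_k\le2k^{-2}\sum_{i\le k}i/\mu_i$, so $\sum1/\nu_k<\infty$.

Let $\lambda_n=n/\nu_n$. This sequence is non-increasing, $n\lambda_n$ is non-decreasing, and $\sum_K\lambda_K<\infty$. Here and below, $K$ and $K'$ range over powers of 2. Put $r_K=15\sum_{K'\ge K}\lambda_{K'}$.

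Let $W_K$ be a sum of independent uniform variables, with $K'$ of them on $[-1/\nu_{K'},1/\nu_{K'}]$ for each $K'\ge K$. Hoeffding's inequality gives $\mathbf P(W_K\ge t\lambda_K)\le e^{-t^2K/4}$. Define
$$\chi_K(x)=\mathbf P(x+W_K\ge r_{2K}+5\lambda_K).$$
By (2), $|\chi_K^{(k)}|\le\nu_{K+k}^k$. Moreover,
$$\chi_K(x)\ge1-e^{-6K}\quad(x\ge r_K-5\lambda_K),\qquad \chi_K(x)\le e^{-4K'}\quad(x\le r_{K'},\ K'>K). \tag{7}$$
For the second bound, replace the summands of $W_K-W_{K'}$ by their maxima, as in Montgomery-Smith (1990). The event then forces $W_{K'}\ge4\lambda_{K'}$.

Let $\zeta$ have a density proportional to the square of the Fourier transform of $e^{-\xi^6}$. The $k$th derivative of this density is bounded by $C^{k+1}k^{k/6}$. Moving the contour to $\operatorname{Im}\xi=\pm c|t|^{1/5}$ gives
$$\mathbf P(|\zeta|\ge t)\le Ce^{-ct^{6/5}}. \tag{8}$$

*Step 2: placing the steps.* We use a digit code in the spirit of Assouad (1983). Let $a=\log_43$, so that $a>3/4$ and $1-6a/5>1/25$. For $t=\lfloor n/3\rfloor$ put
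$$y_n=\sum_{k\ge-1,\ k\equiv n\ (\mathrm{mod}\ 3)}3^k\big(\lfloor t/4^k\rfloor\bmod17\big)\le24t^a.$$
Suppose that $n'=n+3\Delta$, that $4^p\le\Delta\le4^{p+1}$ with $p\ge0$, and that $n\equiv p$ or $p-1\pmod3$. The digit of index $p$ or $p-1$ then differs between $n$ and $n'$, since the two integer parts differ by between 1 and 16. Considering the highest differing digit gives
$$|y_n-y_{n'}|\ge3^{p-1}(1-16/26)\ge\Delta^a/27. \tag{9}$$

For $n\ge N$ and $K\le n<2K$, put
$$z_n=r_K-\lambda_K\Big(1+\frac{y_n}{8K^a}\Big),\qquad \ell_n=\frac{\lambda_nn^{-a}}{1000},\qquad \sigma_K=c_0\lambda_KK^{-5/6},$$
where $c_0$ is a small constant. Replace $z_n$ by $1-z_n$ when $\lfloor n/3\rfloor$ is odd. For large $N$, all these $r_K$ are below $1/4$. Let $I_n$ and $I_n^*$ be the closed intervals with centre $z_n$ and radii $\ell_n$ and $2\ell_n$. Define
$$\varphi_n(x)=\mathbf P\big(|x-z_n+\sigma_K\zeta|\le3\ell_n/2\big)\,\chi_K(x)\chi_K(1-x).$$
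Write $\theta_n=\exp(-n^{1/25})$. By (7) and (8), for large $N$,
$$0\le\varphi_n\le1,\qquad\varphi_n\ge\tfrac12\ \text{on }I_n,\qquad\varphi_n\le\theta_n\ \text{off }I_n^*. \tag{10}$$

Assign index $n$ to the coordinate $[n]\in\{1,2,3\}$ congruent to $n$ modulo 3. Level $j$ consists of the indices $j,j+1,j+2$. Define
$$f_j(u)=2^{-j}\prod_{n=j}^{j+2}\varphi_n(u_{[n]}),\qquad f=\sum_{j\ge N}f_j,\qquad\pi\propto f.$$
Let $Q_j$ be the box where $u_{[n]}\in I_n^*$ for these three indices. Its *core* is the smaller box defined by the intervals $I_n$.

In the first three coordinates, the boxes lie near six distinct vertices, according to $j\bmod6$. A single update can pass between $Q_j$ and $Q_{j+1}$ only by changing coordinate $[j]$. Choose a continuous $h$ that equals the unit vector of coordinate $[j]$ on $Q_j$, for every $j$.

*Step 3: smoothness.* For $k\ge1$, the $k$th derivative of the first factor of $\varphi_n$ is bounded by
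$$(Ck^{1/6}/\sigma_K)^k\le(C'\nu_{K+k})^k.$$
Hence, for $|\alpha|=k$,
$$|\partial^\alpha f_j|\le2^{-j}(C\nu_{j+2+k})^k\le2^{-j}(C\nu_k)^k\Big(1+\frac{j+2}k\Big)^{2k}.$$
The last factor is at most $64^ke^{(j+2)/4}$. Summing over $j$ shows that $f\in C^M$.

*Step 4: separation of levels.* Let $j'\ge j+2$. We claim that in at least two coordinates, the index $n$ of level $j$ and the index $n'$ of level $j'$ satisfy
$$I_n^*\cap I_{n'}^*=\emptyset,\qquad\varphi_n\le4^{-(j'-j)}\theta_{j'}\ \text{on }I_{n'}^*. \tag{11}$$
In each coordinate, $\Delta=(n'-n)/3$ is the floor or the ceiling of $(j'-j)/3$. If $j'=j+2$, choose the two coordinates with $\Delta=1$; their intervals lie at opposite ends of $[0,1]$. Otherwise choose $p$ with $4^p\le\lfloor(j'-j)/3\rfloor<4^{p+1}$, and take the two coordinates to which (9) applies. In either case $j'-j\le5\Delta$.

If $n$ and $n'$ lie in different dyadic blocks, the intervals are disjoint and (7) gives $\varphi_n\le e^{-2n'}$ on $I_{n'}^*$. This suffices.

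If both lie in $[K,2K)$, then $|z_n-z_{n'}|\ge\lambda_K(\Delta/K)^a/216$. The intervals are again disjoint, and (8) bounds $\varphi_n$ on $I_{n'}^*$ by
$$C\exp\big(-c\,c_0^{-6/5}K(\Delta/K)^{6a/5}\big).$$
Now $K(\Delta/K)^{6a/5}\ge\max(\Delta,K^{1-6a/5})$. Choosing first $c_0$ small and then $N$ large proves (11).

Let $u\in Q_j$, and let $u'$ differ from $u$ in at most one coordinate. For each level $i$ with $|i-j|\ge2$, one of the two separating coordinates is unchanged. Apply (11) to the lower levels, and disjointness with (10) to the higher ones. Together these levels contribute at most $2^{-j}\theta_j$ to $f(u')$. Applying (10) to the three remaining levels gives
$$f(u')\le\sum_{|i-j|\le1}f_i(u')\mathbf 1_{Q_i}(u')+5\cdot2^{-j}\theta_{j-1}, \tag{12}$$
where level $N-1$ is omitted.

*Step 5: one update.* Call $u\in Q_j$ *good* if $f(u)\ge2^{-j}\theta_{j-1}^{1/2}$. At such a point, (12) gives $f(u)=(1+o(1))f_j(u)$ as $N\to\infty$. Also $\ell_{n+1}/\ell_n\to1$. Suppose that one of the first three coordinates is selected at a good point. By (10) and (12), the following hold for large $N$.

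(a) The proposal is accepted with probability at most $9\ell_j$.

(b) A move outside $Q_{j-1}\cup Q_j\cup Q_{j+1}$ has probability at most $5\theta_{j-1}^{1/2}$.

(c) With probability at least $\ell_j/2$, the coordinate moves into the interval $I_n$ of its index at level $j$.

(d) If the coordinate is $[j]$, a move to $Q_{j+1}$ has probability at least $\ell_j/3$.

(e) If the coordinate is $[j-1]$, a move to $Q_{j-1}$ has probability at most $5\ell_j$.

For (c), a proposal in $I_n$ has $f(u')\ge f_j(u)/2$. For (d), a proposal in $I_{j+3}$ has $f(u')\ge f_j(u)/4$.

*Step 6: escape.* Start in the core of $Q_N$. A *move* means an accepted proposal in one of the first three coordinates. Let $\tau_k$ be the time of the $k$th move, with $\tau_0=0$. Put $Z_k=U_{\tau_k}$, $s_k=N+k$ and $j_0=N$. Call the run *regular up to $k$* if, for all $1\le i\le k$:

1. $Z_i\in Q_{j_i}$ for some $j_i$ with $|j_i-j_{i-1}|\le1$;
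2. $f(Z_i)\ge s_i^{-4}f(Z_{i-1})$;
3. some $Z_{i'}$ with $i-\log^2s_i\le i'\le i$ lies in the core of $Q_{j_{i'}}$;
4. $\tau_i-\tau_{i-1}\le s_i^3$;
5. $j_i\ge s_i/100$.

Suppose that the run is regular up to $k$, and write $s=s_k$ and $j=j_k$. For large $N$ we have $s^{-2}\le\ell_j\le s^{-3/4}$ and $\tau_k\le s^4$. Conditions 1–3 give
$$2^jf(Z_k)\ge\tfrac18(2s^4)^{-\log^2s}\ge\theta_{j-1}^{1/2},$$
so $Z_k$ is good. We bound the probability that regularity first fails at $k+1$.

By (c), the mean waiting time for the next move is at most $Cs^2$. By (b), condition 1 fails with probability at most $Cs^2\theta_{j-1}^{1/2}$. A proposal violating condition 2 is accepted with probability at most $s^{-4}$, so that condition fails with probability at most $Cs^{-2}$. Condition 4 fails with probability at most $e^{-cs}$.

By (a) and (c), the next move from a good point puts any specified one of the three coordinates into its interval $I_n$ with probability at least $c$. Three such moves lead into the core. So each successive triple of moves reaches the core or ends regularity with conditional probability at least $c^3$. A first failure through condition 3 therefore has probability at most $Ce^{-c'\log^2s}$.

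For condition 5, let $m=\lceil2s^{2/3}\rceil$. By (a), the next move occurs within $m$ iterations with probability at most $9m\ell_j=o(1)$. If it does not, the bound on $m_n$ implies that the whole batch lies in $Q_j$ from time $\tau_k+m$ until that move. The selection weights are then proportional to 1 for coordinate $[j]$ and to $\varepsilon$ for the others.

By (a), (d) and (e), the move then raises the level with probability at least $1/28$. It lowers the level with probability at most $15\varepsilon$. Count the level increment as zero when condition 1 fails. For large $N$, its conditional mean is at least $1/50$ as long as the run is regular. Azuma's inequality bounds the probability of a first failure through condition 5 by $e^{-cs}$.

Summing over $k$, the run is regular for ever with probability $1-O(1/N)$. On that event $j_k\to\infty$, so $U_{n,1}(1-U_{n,1})\to0$.

*Step 7: condition (C0).* The set $\Omega=\{f>0\}$ is a union of relatively open boxes, all containing the centre of the cube. From any point of $\Omega$, a fixed scan dominates a density that is positive on $\Omega$ after any number $n\ge2d$ of steps. Outside $\Omega$ all proposals are accepted, so the chain enters $\Omega$ almost surely and then stays there. It is thus $\pi$-irreducible and aperiodic.

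By (F3), it remains to show that every coordinate is eventually changed; compare Roberts and Rosenthal (2006). Fix $u\in\Omega$ and a proper subset $A$ of the coordinates. Let $\pi_A$ be the finite measure with density $f$ on the slice through $u$ in which only the coordinates in $A$ vary. It is a point mass if $A$ is empty.

Kill the chain at its first accepted update outside $A$. The killed kernel $R$ is $\pi_A$-symmetric, and $R1<1$ on $\Omega$ because $\Omega$ is open. The survival probability $g$ satisfies $g=Rg$. Hence $\int g\,(1-R1)\,d\pi_A=0$, and $g=0$ almost everywhere. Once exactly the coordinates in $A$ have changed, the law is absolutely continuous with respect to $\pi_A$. So the set of coordinates ever changed equals $A$ with probability zero. □

### 5.3. *The threshold*

**Corollary.** *Let $d\ge3$ and let $M$ be regular. The following are equivalent.*

(i) *The class $C^M$ is quasianalytic.*

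(ii) *Every algorithm on $[0,1]^d$ with target in $C^M$ and standard updates that satisfies (C0)–(C7) is ergodic.*

(iii) *Every such algorithm satisfies the weak law of large numbers for bounded functions, from every starting point.*

*The equivalence remains true if (ii) and (iii) are restricted to scans (3) with Gibbs updates, or to scans (3) with Metropolis updates and uniform proposals.*

*Proof.* Theorem 1 shows that (i) implies (ii) and (iii). If (i) fails, Theorem 2 contradicts both for Gibbs updates. Theorem 3, with $\delta=1/2$, contradicts both for Metropolis updates, because $\pi\{u_1(1-u_1)\le\rho\}\to0$ as $\rho\to0$. □

## 6. DISCUSSION

Compactness and a smooth target do not by themselves make an adaptive scan valid. With standard updates, the RBR theorem holds if the density is strictly positive, or more generally if it is positive almost everywhere and satisfies (4). Quasianalyticity gives these properties with no information about the zeros. For $d\ge3$, no other regular Denjoy–Carleman class guarantees ergodicity.

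The counterexamples concern the general theorem. They use purpose-built targets and statistics, and are not evidence against the genomic analyses of RBR.

Two questions are not settled here. Both constructions use a third coordinate, so necessity of (1) for $d=2$ is not proved. Also, our batches meet the growth and overlap requirements of RBR, but are much shorter than the nearly full history that they implemented. We do not know whether the resulting rate $b_n=O(1/n)$ ensures ergodicity for every smooth target.
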